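# A direct proof of the localization of nearly optimal memoryless policies in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rauh, Ay and Montúfar stated that a partially observable Markov decision process whose observation channel is close to a sparse channel has a nearly optimal memoryless policy that uses few actions at each observation. We give a self-contained proof that consists of a dimension count and one application of the Bellman equation. It yields a slightly stronger bound, and it avoids a factor of two that is missing in the original argument.

**Keywords:** POMDPs, memoryless stochastic policy, policy improvement

## 1 Introduction

An agent without memory may have to randomize when it cannot see the state of the world. The amount of randomization is limited by the ambiguity of its observations. If an observation identifies the world state, then one action is enough (Montúfar et al., 2015; see also Müller and Montúfar, 2022). If it can come from $k$ world states, then $k$ actions are enough (Montúfar and Rauh, 2017). The main theorem of Rauh et al. (2021) says that little reward is lost when this condition holds only approximately.

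Their proof, the only one we know of, passes through a second POMDP with a sparse observation channel. It compares the two processes by induction over time, invokes the theorem of Montúfar and Rauh for the second process, and transfers the resulting policy back to the first. One may ask whether the second process is needed. In this note we show that it is not. We remove actions from an optimal policy of the given POMDP in such a way that only an unlikely observation can do harm, and we bound the loss at the world state where it is largest. Neither a continuity result nor the theorem of Montúfar and Rauh is assumed. The latter comes out as a special case.

The idea of removing actions without lowering certain expected action values is due to Montúfar and Rauh (2017), and our estimate is a form of the usual contraction argument of dynamic programming. What we add is to use the action values of the true POMDP while protecting only the world states selected by the sparse channel.

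## 2 POMDPs and value functions

We use the setting of Rauh et al. (2021). Theorems 4–6 below have the same numbers as their counterparts in that paper.

**Definition 1.** A *POMDP* $(\mathcal W,\mathcal S,\mathcal A,\alpha,\beta,R)$ has finite sets $\mathcal W$, $\mathcal S$, $\mathcal A$ of world states, observations and actions, a transition kernel $\alpha(w'|w,a)$, an observation channel $\beta(s|w)$, and real rewards $R(w,a)$. A *policy* is a Markov kernel $\pi(a|s)$.

At time $t$ the world is in state $W^t$. The agent observes $S^t\sim\beta(\cdot|W^t)$ and plays $A^t\sim\pi(\cdot|S^t)$, and the world moves to $W^{t+1}\sim\alpha(\cdot|W^t,A^t)$. We fix a starting distribution $\mu$ and a discount factor $\gamma\in[0,1)$.

**Definition 2.** The normalized *value functions* of a policy $\pi$ are
$$
\begin{aligned}
V^\pi(w)&=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR(W^t,A^t)\,\Big|\,W^0=w\Big],\\
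Q^\pi_w(a)&=(1-\gamma)R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)V^\pi(w').
\end{aligned}
$$

Both are averages of rewards, so they take values in $[\min R,\max R]$. Write $\pi_s=\pi(\cdot|s)$ and $\langle p,f\rangle=\sum_a p(a)f(a)$. Conditioning on the first step gives the Bellman equation
$$
V^\pi(w)=\sum_s\beta(s|w)\,\langle\pi_s,Q^\pi_w\rangle. \tag{1}
$$

**Definition 3.** The *discounted reward* of $\pi$ is $\mathcal R_\gamma(\pi)=\sum_w\mu(w)V^\pi(w)$, and $\mathcal R^*_\gamma=\max_\pi\mathcal R_\gamma(\pi)$.

The maximum exists because the set of policies is compact and $\mathcal R_\gamma$ is a uniformly convergent series of polynomials in $\pi$.

We recall the exact localization result for comparison only.

**Theorem 4** (Montúfar and Rauh, 2017). *Some optimal policy $\pi$ satisfies $|\operatorname{supp}\pi_s|\le\max\{1,|\operatorname{supp}\beta(s|\cdot)|\}$ for all $s$.*

Here and below, the maximum with 1 covers observations that no world state produces. The earlier statements leave this case implicit. The convention is forced, since a probability distribution cannot have empty support.

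## 3 Nearly optimal policies with small support

Let $\|R\|_\infty=\max_{w,a}|R(w,a)|$. For $\epsilon\ge0$, put
$$
\rho=\max R-\min R\le2\|R\|_\infty,\qquad h(\epsilon)=\frac{\epsilon}{1-\gamma+\gamma\epsilon}\le\frac{\epsilon}{1-\gamma}.
$$
The following is the main theorem of Rauh et al. (2021), with a sharper intermediate bound.

**Theorem 5.** *Given a POMDP, let $\beta'$ be a channel with*
$$
\|\beta(\cdot|w)-\beta'(\cdot|w)\|_{TV}=\frac12\sum_s|\beta(s|w)-\beta'(s|w)|\le\epsilon\quad\text{for all }w\in\mathcal W, \tag{2}
$$
*and let $\mathcal W_s=\{w:\beta'(s|w)>0\}$. Then some policy $\pi$ satisfies $|\operatorname{supp}\pi_s|\le\max\{1,|\mathcal W_s|\}$ for all $s$, and*
$$
\mathcal R_\gamma(\pi)\ \ge\ \mathcal R^*_\gamma-\rho\,h(\epsilon)\ \ge\ \mathcal R^*_\gamma-2\frac{\epsilon}{1-\gamma}\|R\|_\infty .
$$

Theorem 4 is the case $\beta'=\beta$, $\epsilon=0$.

We do not need continuity of the reward in the channel. For completeness we show that it follows from the same estimate.

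**Theorem 6.** *Assume (2), and let $\mathcal R'_\gamma$ be the discounted reward when $\beta'$ replaces $\beta$. Then $|\mathcal R_\gamma(\pi)-\mathcal R'_\gamma(\pi)|\le\rho\,h(\epsilon)$ for every policy $\pi$. Hence the optimal values also differ by at most $\rho\,h(\epsilon)$.*

This is an instance of the simulation lemma of Kearns and Singh (2002) in the sharp form of Lobel and Parr (2024), whose bound already contains the function $h$.

Rauh et al. (2021) state Theorem 6 with the bound $\epsilon\|R\|_\infty/(1-\gamma)$. That version follows from ours when $R$ has constant sign, but it is false in general (Example 8). In the proof of their Lemma 8, a bound $\epsilon$ for each single action is used for a sum over all actions, which can be as large as $2\epsilon$. After this is corrected, their argument gives Theorem 5 with the constant 4. The proof below gives the stated constant 2.

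## 4 Proofs

The only lemma we need is the simplex case of Lemma 5 of Montúfar and Rauh (2017). We prove it by the elimination step familiar from Carathéodory's theorem.

**Lemma 7.** *Let $p$ be a probability distribution on $\mathcal A$, and let $f_1,\dots,f_k:\mathcal A\to\mathbb R$ with $k\ge1$. There is a distribution $q$ with $|\operatorname{supp}q|\le k$ and $\langle q,f_i\rangle\ge\langle p,f_i\rangle$ for all $i$.*

*Proof.* Among the distributions that satisfy the $k$ inequalities, of which $p$ is one, take $q$ with smallest support. Suppose that $|\operatorname{supp}q|>k$. Then the $k$ homogeneous equations
$$
\sum_a v(a)=0,\qquad\langle v,f_i\rangle=0\quad(1\le i<k)
$$
have a solution $v\ne0$ that vanishes outside $\operatorname{supp}q$. Choose its sign so that $\langle v,f_k\rangle\ge0$. Since $v$ has a negative entry, there is a largest $t>0$ with $q+tv\ge0$. The distribution $q+tv$ satisfies the inequalities and has smaller support, a contradiction. □

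*Proof of Theorem 5.* Let $\sigma$ be an optimal policy. All value functions refer to the true channel $\beta$. For each $s$, Lemma 7 gives a distribution $\pi_s$ on at most $|\mathcal W_s|$ actions with
$$
\langle\pi_s,Q^\sigma_w\rangle\ge\langle\sigma_s,Q^\sigma_w\rangle\quad\text{for all }w\in\mathcal W_s. \tag{3}
$$
If $\mathcal W_s$ is empty, take any point mass instead. This defines the policy $\pi$.

Let $D$ be the maximum of $V^\sigma-V^\pi$, attained at the state $w$. By (1),
$$
D=\sum_s\beta(s|w)\Big[\langle\sigma_s,Q^\sigma_w\rangle-\langle\pi_s,Q^\pi_w\rangle\Big].
$$
Every bracket is at most $\rho$. If $\beta'(s|w)>0$, then by (3) and the definition of $Q$ the bracket is at most $\langle\pi_s,Q^\sigma_w-Q^\pi_w\rangle\le\gamma D$. The remaining observations have probability zero under $\beta'(\cdot|w)$, so by (2) they have total probability at most $\epsilon$ under $\beta(\cdot|w)$. Since $\gamma D\le\rho$, it follows that
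$$
D\le\gamma D+\epsilon(\rho-\gamma D), \tag{4}
$$
that is, $D\le\rho\,h(\epsilon)$. Averaging over $\mu$ gives $\mathcal R^*_\gamma-\mathcal R_\gamma(\pi)\le D\le\rho\,h(\epsilon)$. □

*Proof of Theorem 6.* Let $V,Q$ and $V',Q'$ be the value functions of $\pi$ under $\beta$ and $\beta'$. Let $D$ be the maximum of $V-V'$, attained at $w$. Couple $S\sim\beta(\cdot|w)$ and $S'\sim\beta'(\cdot|w)$ so that $\Pr(S=S'=s)=\min\{\beta(s|w),\beta'(s|w)\}$. Then $\Pr(S\ne S')\le\epsilon$ by (2), and by (1),
$$
D=\mathbb E\big[\langle\pi_S,Q_w\rangle-\langle\pi_{S'},Q'_w\rangle\big].
$$
The bracket is always at most $\rho$, and it is at most $\gamma D$ when $S=S'$. So (4) holds again. Average over $\mu$, and exchange $\beta$ and $\beta'$ for the opposite inequality. □

## 5 Discussion

The estimate for $D$ in the proof of Theorem 5 does not use the optimality of $\sigma$. Any policy can therefore be made sparse by linear algebra, at a cost of at most $\rho\,h(\epsilon)$ for all starting distributions at once. This differs from solving the POMDP with channel $\beta'$. For a policy that is optimal there, two applications of Theorem 6 bound the loss by $2\rho\,h(\epsilon)$.

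We close with two examples on the constants, which are not part of the proof. Like the example of Lobel and Parr (2024), they use an absorbing state $\dagger$, here with reward $-1$. In the other states, certain actions are *mistakes*, which earn $-1$ and lead to $\dagger$. All remaining actions earn $+1$. If each step outside $\dagger$ is a mistake with conditional probability $p$, then the discounted reward is
$$
-1+2(1-\gamma)\sum_{t\ge0}\gamma^t(1-p)^{t+1}=1-2h(p),
$$
which decreases in $p$.

**Example 8.** Let $\mathcal W=\{0,1,\dagger\}$ and $\mathcal S=\mathcal A=\{0,1\}$. In state $w\in\{0,1\}$, the action $1-w$ is a mistake. At the start and after each correct action, the state is drawn uniformly from $\{0,1\}$. The channel $\beta_\delta$ reports the wrong bit with probability $\delta\le1/2$, and it reports 0 at $\dagger$. Under $\beta_\delta$ every policy has $p\ge\delta$, with equality for the policy $a=s$.

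Let $0<\epsilon\le1/2$. The rewards of this policy under $\beta_0$ and $\beta_\epsilon$, which are also the optimal values, differ by $2h(\epsilon)$. So Theorem 6 is sharp, and the bound $\epsilon\|R\|_\infty/(1-\gamma)$ fails whenever $\gamma\epsilon<1-\gamma$.

Now take $\gamma=0$, $\beta=\beta_{1/2-\epsilon}$ and $\beta'=\beta_{1/2}$. Every policy is optimal for $\beta'$, and the policy $a=1-s$ loses $4\epsilon$ under $\beta$. Thus transferring an arbitrary sparse optimal policy from $\beta'$ to $\beta$ cannot give the constant 2 of Theorem 5.

**Example 9.** Let $\mathcal W=\mathcal S=\{0,1,\dots,n,\dagger\}$ and $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. The process starts at 0, where action $i$ leads to state $i$. In state $i\in\{1,\dots,n\}$, action $i$ is a mistake and the other actions leave the state unchanged. Let $\beta'$ be the identity channel. Let $\beta$ agree with it, except that each state $i\in\{1,\dots,n\}$ is reported as 0 with probability $\epsilon$.

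The support condition of Theorem 5 allows only deterministic policies. Such a policy plays some action $i$ on observing 0. It then enters state $i$, where $p\ge\epsilon$, so it earns at most $1-2\gamma h(\epsilon)$. A policy that is uniform on observing 0 and avoids action $i$ on observing $i$ earns $1-2\gamma h(\epsilon/n)$. The difference between these values tends to $2\gamma h(\epsilon)$ as $n\to\infty$. Dividing by $\epsilon/(1-\gamma)$ and letting $\epsilon\to0$ and then $\gamma\to1$ shows that no smaller absolute constant can replace the 2 in Theorem 5.
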